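# A Top-Two Rule Is Nearly Bayes Optimal for Every Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Acquisition rules such as expected improvement stand in for a Bayes-optimal policy that is too expensive to compute. We show that a simple rule comes within logarithmic factors of that policy for every Gaussian prior on $k$ arms, whatever its means and correlations. The rule draws a leader and a challenger that beats it by a margin, and measures the arm that best resolves such comparisons on average. At a fixed noise level, a polylogarithmic increase in budget lets it match the whole regret distribution of any adaptive policy. It loses a factor $O(\log k)$ in regret and a constant factor in probability, up to a tolerance that enters the budget only through its logarithm. When measurements have a cost, the rule achieves a polylogarithmic approximation to the optimal Bayes risk. The guarantees are non-asymptotic, and the fixed-budget result extends to Gaussian processes on $[0,1]^d$ with overhead polynomial in $d$.

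## 1 Introduction

Bayesian optimization poses a precise decision problem. Given a Gaussian prior on an objective and a budget of noisy measurements, one must recommend a point of small regret. The optimal policy solves a dynamic program over posterior distributions. In practice it is replaced by an acquisition rule, such as expected improvement (EI) [12] or the knowledge gradient [7]. A basic question is whether any tractable rule competes with the policy it replaces.

Qin, Klabjan and Russo [17] studied independent arms as the number of measurements tends to infinity. They showed that their top-two expected improvement algorithm (TTEI), suitably tuned, is optimal in this limit. They closed by suggesting that the idea should suit large sets of correlated arms. That is the usual setting of Bayesian optimization, where the budget is often far smaller than the number of arms.

We answer the question in this setting, up to logarithmic factors. TTEI itself does not suffice, but a relative that we call *margin top-two sampling* (MTT) does. Suppose the prior variances are at most one and the noise variance is $\sigma^2$. Let $\pi$ be any policy that takes $n$ measurements, and let $R^\pi$ be its regret. If

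$$N\ \ge\ (1+\sigma^{-2})\,n\cdot\operatorname{polylog}\big(k,N,1+\sigma^{-2},1/\delta\big),$$

then the regret $R_N$ of MTT after $N$ measurements satisfies

$$\mathbb P(R_N>C\epsilon\log k)\ \le\ C\,\mathbb P(R^\pi>\epsilon)+C\delta\qquad\text{for every }\epsilon\ge\delta,$$

where $C$ is an absolute constant. The competitor may be tailored to the prior and to $\epsilon$, and may use unlimited computation. For comparison, simulating $\pi$ by measuring all arms equally inflates the budget by a factor $k$.

**Further related literature.** The closest result is that of Chen, Hassani and Krause [2], which builds on adaptive submodularity [8, 9]. Their greedy rule competes with the optimal policy for identifying a target from noisy binary tests. Its overhead is polylogarithmic in the number of hypotheses. Discretizing a $k$-dimensional Gaussian requires exponentially many hypotheses, so a bound of that form is polynomial in $k$ here. Guha and Munagala [10] approximate the optimal expected value, rather than the regret, for independent arms. The finite-time analysis of the knowledge gradient in [23] assumes that the value of information is submodular, which can fail even for independent arms [6].

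Regret bounds for Gaussian process optimization [11, 20, 22] use information gain or regularity of particular kernels. They do not compare with the optimal policy for an arbitrary prior. Frequentist best-arm identification has asymptotically optimal methods for linear and other structured models [3, 14, 18], and instance-wise bounds at finite confidence [1, 4]. Their benchmark must be correct on every instance, so it can need far more measurements than a policy that exploits the prior.

### 1.1 Main Contributions

**Theoretical:** Our main tool is Theorem 1. It shows that if no single measurement has a large score, then no adaptive sequence of $n$ measurements can do much better than stopping now. Theorems 2 and 3 turn this into comparisons with the Bayes-optimal policy. To our knowledge, no earlier publication gives such comparisons of simple regret for arbitrary Gaussian priors with polylogarithmic overhead. The proof resamples what the competitor has learned, an idea inspired by the decision-tree inequality of O'Donnell, Saks, Schramm and Servedio [16]. Running the competitor afresh from the greedy rule's current state is a standard device [8].

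**Algorithmic:** MTT combines the pair selection of top-two Thompson sampling [19] with measurements chosen to reduce the variance of a difference, as in linear bandits [21, 24]. It adds a range of improvement margins, and it averages over pairs before choosing a measurement. Each step takes polynomial time.

## 2 Problem Formulation

Let $A=\{1,\dots,k\}$ with $k\ge2$. The vector of arm values is $\theta\sim N(\mu,\Sigma)$. The mean is arbitrary, and $\Sigma$ is any positive semidefinite matrix with $\Sigma_{ii}\le1$. At time $t=0,1,\dots$, the player chooses $I_t\in A$ and observes $\theta_{I_t}$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$. Put $\kappa=1+\sigma^{-2}$.

Let $I^*$ be the best arm, with ties broken by smallest index. The improvement available over arm $i$ is

$$\Delta_i=\theta_{I^*}-\theta_i .$$

A policy $\pi$, possibly randomized, takes $\tau^\pi$ measurements and recommends an arm $i$. Its regret is $R^\pi=\Delta_i$. All probabilities include the draw of $\theta$.

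**Prior and posterior distributions.** Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history of our first $t$ measurements. The posterior is Gaussian with variances at most one. Define

$$\alpha_{t,i}=\mathbb P_t(I^*=i),\qquad p_t(i,z)=\mathbb P_t(\Delta_i>z),$$

$$e_t(z)=\min_i p_t(i,z),\qquad r_t=\min_i\mathbb E_t\Delta_i .$$

The first two are martingales. The last two are minima of martingales, hence supermartingales.

A competitor $\pi$ is always run separately, on the same $\theta$ and with independent noise. Thus $\mathbb P_t(R^\pi>\epsilon)$, $\mathbb E_tR^\pi$ and $\mathbb P_t(\tau^\pi>n)$ are also martingales.

**Two notions of optimality.** With a *fixed budget*, we compare regret distributions with those of all policies satisfying $\tau^\pi\le n$. With a *sampling cost* $c$, we compare the Bayes risk

$$\operatorname{Risk}(\pi)=\mathbb E[R^\pi+c\,\tau^\pi]$$

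with its infimum over all policies.

## 3 Sampling Rules

Each rule in this section recommends an arm of largest posterior mean.

**Expected improvement and TTEI.** EI measures the arm $i$ that maximizes $\mathbb E_t(\theta_i-\max_j\mathbb E_t\theta_j)^+$. TTEI randomizes between this arm and the arm $j$ that maximizes $\mathbb E_t(\theta_j-\theta_i)^+$. With correlated arms, the most useful measurement may be at a poor arm, as is familiar from [21]. Both rules miss such measurements.

**Proposition 1.** *Let $\sigma=1$, $N\ge2$ and $s=N^{-1/2}$. For EI, or for TTEI with any tuning parameter, there is a prior on three arms under which the regret after $N$ measurements exceeds $s$ with probability at least $0.09$. Under the same prior, for every $n\ge1$, some policy with $n$ measurements satisfies*

$$\mathbb P(R^\pi>\epsilon)\le e^{-n\epsilon^2/(8s^2)}+1/N\qquad\text{for all }\epsilon>0.$$

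Take $\epsilon$ to be a small constant multiple of $s$. Then these rules fail to compete with a policy of constant length, however large $N$ is.

**Margin top-two sampling.** Fix a tolerance $\delta\in(0,1/2]$ and the set of margins

$$\Lambda=\{0\}\cup\{2^l\delta:\ l=0,1,\dots,\ \ 2^l\delta\le k/\delta\}.$$

Let $s_t(i,j)$ be the posterior standard deviation of $\theta_j-\theta_i$. Measuring arm $x$ removes the fraction

$$\rho_t(i,j,x)=\frac{\operatorname{Cov}_t(\theta_j-\theta_i,\theta_x)^2}{s_t(i,j)^2\,(\sigma^2+\operatorname{Var}_t\theta_x)}$$

of the variance of this difference. Set $\rho_t(i,j,x)=0$ if $s_t(i,j)=0$. MTT measures an arm that maximizes the score

$$v_t(x)=\sum_{\lambda\in\Lambda}\ \sum_{i\in A}\alpha_{t,i}\,\frac{\mathbb E_t\big[\rho_t(i,I^*,x)\,\mathbf 1\{\Delta_i>\lambda\}\big]}{p_t(i,\lambda)+\delta}.\tag{1}$$

To read this formula, draw a leader $i$ by Thompson sampling. Then draw a posterior sample conditioned to improve on $i$ by more than $\lambda$, and call its best arm the challenger. The score adds, over margins, the expected fraction of uncertainty about this pair that $x$ would remove. The term $\delta$ discounts improvements of negligible probability.

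Given a horizon $N$, our results allow any randomized choice with

$$\mathbb E_t\big[\max_x v_t(x)-v_t(I_t)\big]\le1/N.\tag{2}$$

Appendix E achieves (2) in time polynomial in $k$, $N$ and $\log(1/\delta)$.

## 4 Convergence to a Certificate of Near-Optimality

Throughout, let

$$L=\log(\kappa kN/\delta),\qquad B=3300\log k .$$

We have not tried to optimize constants or powers of $L$. For an integer $n\ge1$, define the stopping time

$$T_n=\inf\Big\{t\ge0:\ \max_x v_t(x)\le\frac1{32\,\kappa nL^{10}}\Big\}.$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose $m_n:=\lceil C_0\kappa nL^{15}\rceil\le N$.*

1. *If $T_n=t$ and a policy $\pi$ satisfies $\mathbb P_t(\tau^\pi>n)\le10^{-3}$, then*
$$e_t(B\epsilon)\le1000\,\mathbb P_t(R^\pi>\epsilon)+3\delta\qquad\text{for all }\epsilon\ge\delta.$$
2. *Under MTT, $\mathbb P(T_n\ge m_n)\le e^{-L}$.*

The difficulty in part 1 is adaptivity. A small score says that each measurement reveals little about a *typical* pair of contenders. A competitor might still discover which pair matters and concentrate on it.

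To exclude this, we construct a copy $\theta'$ of $\theta$ that is independent of the competitor's data and nearly agrees with $\theta$ on every difference the competitor has not learned. By independence, the difference between a typical leader and the best arm of $\theta'$ is rarely learned. The improvement available under $\theta$ is therefore almost at least that available under $\theta'$. The two improvements have the same law, so they nearly coincide. Gaussian anti-concentration then limits what the competitor can have gained.

## 5 Implied Optimality Results

### 5.1 Regret with a Fixed Budget

**Theorem 2.** *Suppose $N\ge C_0\kappa nL^{15}$. For every Gaussian prior as in Section 2 and every policy $\pi$ with at most $n$ measurements, the regret $R_N$ of MTT satisfies*

$$\mathbb P(R_N>2B\epsilon)\le2000\,\mathbb P(R^\pi>\epsilon)+7\delta\qquad\text{for all }\epsilon\ge\delta.\tag{3}$$

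*Consequently, for an absolute constant $C$,*

$$\mathbb ER_N\le C\log k\cdot\mathbb ER^\pi+CL\delta.\tag{4}$$

*If all differences between distinct arms have prior standard deviation at least $s>0$, then also*

$$\mathbb P(R_N>0)\le2000\,\mathbb P(R^\pi>0)+Ck^3\delta/s.\tag{5}$$

One run of MTT thus competes for expected regret, for selection of an $\epsilon$-good arm at every scale $\epsilon\ge\delta$, and for exact identification. The optimal policies for these criteria may all differ. The tolerance $\delta$ can be any fixed inverse power of $kN$ at a constant-factor cost in budget.

### 5.2 Bayes Risk with a Sampling Cost

With a sampling cost, the guarantee is purely multiplicative.

**Theorem 3.** *Let $0<c\le1/2$. Run MTT with $\delta=c$ and $N=\lceil k/c\rceil$, and stop at the first $t\ge0$ with $r_t\le c(t+1)$. For an absolute constant $C$ and every Gaussian prior as in Section 2,*

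$$\operatorname{Risk}(\mathrm{MTT})\le C\kappa\log^{16}(\kappa k/c)\cdot\inf_\pi\operatorname{Risk}(\pi).$$

### 5.3 Continuous Domains

**Corollary 1.** *Let $f$ be a continuous Gaussian process on $[0,1]^d$ with variances at most one. Suppose*

$$\mathbb E(f(x)-f(y))^2\le H^2\|x-y\|_\infty^{2b}$$

*for some $H>0$ and $b\in(0,1]$, and put $L_d=d\log(\kappa dN/\delta)$. There is a constant $C'$, depending only on $H$ and $b$, such that the following holds when $N\ge C'\kappa nL_d^{15}$. MTT on a suitable uniform grid satisfies*

$$\mathbb P(R_N>C'L_d\,\epsilon)\le C'\,\mathbb P(R^\pi>\epsilon)+C'\delta\quad(\epsilon\ge\delta),\qquad \mathbb ER_N\le C'L_d\,(\mathbb ER^\pi+\delta).$$

*Here $\pi$ is any policy with $n$ measurements anywhere in the cube, and both regrets are measured against the maximum over the cube.*

In particular, if any family of policies has expected regret $O(n^{-a})$, then MTT with $\delta=N^{-a}$ attains that rate up to logarithms. This covers all Matérn and squared exponential priors, and it does not require stationarity.

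## 6 Conclusion and Open Questions

At a fixed noise level, planning ahead in Gaussian Bayesian optimization gains at most logarithmic factors over one explicit acquisition rule. Our constants are too large to predict practical performance, and we report no experiments. We assume that the prior is correct, and we do not claim the exact asymptotic constant obtained in [17] for independent arms.

We leave open the best power of $L$, and whether an efficient rule can avoid the factor $\log k$ in (3). We do not expect the dependence on $\kappa$ to disappear entirely. Without noise, choosing measurements to determine one linear functional is a sparse regression problem, which is hard to approximate [5].

## A Outline and Notation

Appendix B derives the results of Section 5 from Theorem 1. Appendix C gives two Gaussian lemmas, and Appendix D proves Theorem 1. Appendix E treats Proposition 1 and computation.

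The letter $C$ denotes an absolute constant that may change from line to line. We often use

$$L\ge1,\qquad e^{-L}\le\frac{\delta}{kN},\qquad|\Lambda|\le CL.$$

The hypothesis of Theorem 1 gives $L\ge\log N\ge\log C_0$. In its proof we may therefore assume that $L$ exceeds any fixed absolute constant.

## B Proofs of the Implied Results

**Lemma 1.** *Let $\theta$ be Gaussian with variances at most one, and let arm $a$ have the largest mean. For $z\ge0$,*

$$\mathbb P(\Delta_a>2z)\le2\min_i\mathbb P(\Delta_i>z),\qquad\mathbb P(\Delta_a>z)\le ke^{-z^2/8},\qquad\mathbb E\Delta_a\le k.$$

*Proof.* Write $\Delta_a=\Delta_i+(\theta_i-\theta_a)$. The Gaussian variable $\theta_i-\theta_a$ has nonpositive mean, so

$$\mathbb P(\theta_i-\theta_a>z)\le\mathbb P(\theta_a-\theta_i>z)\le\mathbb P(\Delta_i>z).$$

This proves the first bound. The second is a union bound over differences of variance at most four. Finally, $\mathbb E\Delta_a\le\mathbb E\max_i(\theta_i-\mathbb E\theta_i)\le k$. ∎

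We will integrate tail bounds as follows. Suppose $R\ge0$ satisfies $\mathbb P(R>z)\le ke^{-z^2/8}$ for all $z\ge0$, and

$$\mathbb P(R>B'\epsilon)\le C\,\mathbb P(R^\pi>\epsilon)+C\delta\qquad\text{for all }\epsilon\ge\delta.$$

In $\int_0^\infty\mathbb P(R>z)\,dz$, use the bound $1$ below $B'\delta$, the Gaussian bound above $4\sqrt L$, and the comparison in between. This gives

$$\mathbb ER\le CB'\,\mathbb ER^\pi+C(B'+\sqrt L)\delta.\tag{6}$$

**Proof of Theorem 2.** Let $T=T_n$. By Lemma 1 applied to the final posterior, optional stopping, and Theorem 1,

$$\begin{aligned}\mathbb P(R_N>2B\epsilon)&\le\mathbb P(T\ge N)+2\,\mathbb E[e_N(B\epsilon);\,T<N]\\&\le\delta+2\,\mathbb E[e_T(B\epsilon);\,T<N]\\&\le7\delta+2000\,\mathbb E\big[\mathbb P_{T\wedge N}(R^\pi>\epsilon)\big].\end{aligned}$$

The last expectation equals $\mathbb P(R^\pi>\epsilon)$, which proves (3). Inequality (6) then gives (4).

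For (5), take $\epsilon=\delta$. The event $0<R_N\le2B\delta$ requires some difference $\theta_j-\theta_i$ to lie in $(0,2B\delta]$. This has probability at most $2k^2B\delta/s$. ∎

**Proof of Theorem 3.** Every policy has risk at least $\min(r_0,c)$, because its decision to take a first measurement is independent of $\theta$. If $r_0\le c$, our policy stops at once and is optimal. Otherwise fix a policy $\pi$ of finite risk, and note that $\operatorname{Risk}(\pi)\ge c$.

Let $\tau$ be our stopping time. Since $r_t\le k$, we have $\tau\le N$, and

$$\operatorname{Risk}(\mathrm{MTT})=\mathbb E[r_\tau+c\tau]\le c+2c\,\mathbb E\tau.$$

For the analysis, continue MTT until time $N$. Take an integer $m$ with $C_0\kappa L^{15}\le m\le N$, and set

$$n=\Big\lfloor\frac m{C_0\kappa L^{15}}\Big\rfloor,\qquad T=T_n,\qquad E=\{T<m,\ \mathbb P_T(\tau^\pi>n)\le10^{-3}\}.$$

Part 2 of Theorem 1, optional stopping and Markov's inequality give

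$$\mathbb P(E^c)\le e^{-L}+1000\,\mathbb E\tau^\pi/n.$$

On $E$, part 1 of Theorem 1, Lemma 1 and (6), all applied under $\mathbb P_T$, give $r_T\le CL(\mathbb E_TR^\pi+c)$. Since $r_t$ is a supermartingale,

$$\mathbb E[r_m;E]\le CL(\mathbb ER^\pi+c).$$

If $\tau>m$, then $r_m>cm$. Hence

$$\mathbb P(\tau>m)\le e^{-L}+\frac{C\kappa L^{15}\,\mathbb E\tau^\pi}m+\frac{CL(\mathbb ER^\pi+c)}{cm}.$$

Sum over $m$, bounding the terms with $m<C_0\kappa L^{15}$ by one. Since $Ne^{-L}\le1$ and $\sum_{m=1}^N1/m\le L$, we obtain $c\,\mathbb E\tau\le C\kappa L^{16}\operatorname{Risk}(\pi)$. Finally, $L\le C\log(\kappa k/c)$. ∎

**Proof of Corollary 1.** Let $[x]$ be the point nearest to $x$ in a grid of mesh $h$, and put $\omega=\sup_x|f(x)-f([x])|$. The mean of $f$ is Hölder, and Dudley's entropy bound applies to the centered process. Together they give $\mathbb E\omega\le C_{H,b}\sqrt d\,h^{b/2}$. We can therefore choose a grid of $k$ points with

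$$\mathbb E\omega\le\delta^2/(\kappa N),\qquad\log k\le C_{H,b}L_d.$$

Define a grid policy $\tilde\pi$ by running $\pi$ with its queries and its recommendation rounded to the grid. Given $f$, the divergence between the histories seen by $\pi$ in the two runs is at most $n\omega^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\sqrt n\,\omega/(2\sigma)$, whose mean is at most $\delta$.

Also $\mathbb P(\omega>\delta)\le\delta$. So for $\epsilon\ge\delta$, the grid regret of $\tilde\pi$ exceeds $2\epsilon$ with probability at most $\mathbb P(R^\pi>\epsilon)+2\delta$. Apply (3) to $\tilde\pi$, and then (6). Regret on the cube exceeds grid regret by at most $\omega$, which gives both claims. ∎

## C Preliminaries

The first lemma is a relative form of Gaussian anti-concentration, in the spirit of Nazarov [15].

**Lemma 2.** *Let $W$ be the maximum of at most $k$ jointly Gaussian variables $X_j$ with unit variances and arbitrary means. For $K\ge1$ and $0<h\le1$,*

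$$\mathbb P(W>h)\ge e^{-3Kh/2}\big(\mathbb P(W>0)-ke^{-K^2/2}\big).$$

*In particular,*

$$\mathbb P(0<W\le h)\le\tfrac32Kh\,\mathbb P(W>0)+ke^{-K^2/2},\tag{7}$$

$$\mathbb P(W\ge0)\le5\,\mathbb P(W>1/K)+ke^{-K^2/2}.\tag{8}$$

*Proof.* Let $E_j(z)$ be the set of vectors whose first maximal coordinate is $j$ and whose $j$th coordinate exceeds $z$. The vector $u=\operatorname{Cov}(X,X_j)$ has $u_j=1$ and all other entries at most one. Thus $E_j(0)+hu\subseteq E_j(h)$.

With $Z_j=X_j-\mathbb EX_j$, the Gaussian change-of-mean formula gives

$$\begin{aligned}\mathbb P(X\in E_j(h))&\ge\mathbb P(X-hu\in E_j(0))\\&=\mathbb E\big[e^{-hZ_j-h^2/2};\,X\in E_j(0)\big]\\&\ge e^{-3Kh/2}\big(\mathbb P(X\in E_j(0))-\mathbb P(Z_j>K)\big).\end{aligned}$$

Sum over $j$. For (7), use $1-e^{-x}\le x$. For (8), use $e^{3/2}<5$ and the fact that $W$ has no atoms. ∎

We set the maximum of an empty family to $-\infty$, so the lemma holds in that case too.

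**Lemma 3.** *Start from a Gaussian law with variances at most one, and compute $s=s(i,j)$ and $\rho$ under this law. After adaptive measurements at $x_1,\dots,x_n$, the posterior standard deviation $s_+$ of $\theta_j-\theta_i$ satisfies*

$$s^2-s_+^2\le\kappa s^2\sum_{l=1}^n\rho(i,j,x_l),\qquad s_+^2\ge\frac{s^2}{1+n/\sigma^2}.$$

*Proof.* Write $\theta_x=\mu_x+\langle u_x,g\rangle$, where $g$ is standard Gaussian and $|u_x|\le1$. Put $u=u_j-u_i$ and $Q=\sigma^{-2}\sum_lu_{x_l}u_{x_l}^\top$. Then $s^2=|u|^2$ and $s_+^2=u^\top(I+Q)^{-1}u$.

The first bound follows from $I-(I+Q)^{-1}\preceq Q$ and $\langle u,u_x\rangle^2\le(\sigma^2+1)s^2\rho(i,j,x)$. The second follows from $Q\preceq(n/\sigma^2)I$. ∎

## D Proof of Theorem 1

Sections D.1–D.4 prove part 1. There we condition on our history at time $t$, treat the posterior as the prior $N(\mu,\Sigma)$, and drop the subscript $t$. Fix $\epsilon\ge\delta$ and set

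$$q=\mathbb P(R^\pi>\epsilon),\quad\eta=10^{-3},\quad\gamma=L^{-3},\quad\xi=L^{-7}/32,\quad K^2=4\log(k^2/\eta).$$

Then $K^2\le48\log k\le48L$. We may assume $q\le\eta$, since otherwise the claim is trivial.

### D.1 Resampling What the Competitor Learns

Run $\pi$ for exactly $n$ measurements $x_1,\dots,x_n$, truncating it or padding it with measurements of arm 1. Let $\mathcal H$ be this history, including the policy's randomization, and let $S=\{\tau^\pi\le n\}$. Let $a$ be its recommendation on $S$, and arm 1 otherwise. Both $S$ and $a$ are determined by $\mathcal H$, and

$$\mathbb P(S^c)\le\eta,\qquad\mathbb P(S,\ \Delta_a>\epsilon)\le q,\qquad\mathbb P(\Delta_a>\epsilon)\le2\eta.\tag{9}$$

Write the posterior given $\mathcal H$ as $N(\mu+M,\Sigma-D)$, where $D\succeq0$. Conditionally on $(\mathcal H,\theta)$, draw $M'\sim N(0,D)$, and put

$$\theta'=\theta-M+M'.$$

Given $\mathcal H$, the vector $\theta'$ has law $N(\mu,\Sigma)$. It is therefore independent of $\mathcal H$ and has the same law as $\theta$. Let $J$ be its best arm, and let $\Delta_i'=\theta'_J-\theta'_i$.

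Let $s_+(i,j)$ be the standard deviation of $\theta_j-\theta_i$ given $\mathcal H$. Call the pair $(i,j)$ *learned* if

$$V_{ij}:=s(i,j)^2-s_+(i,j)^2>\xi\,s(i,j)^2.$$

This property is symmetric in $i,j$ and is determined by $\mathcal H$. Let $G$ be the event that every unlearned pair satisfies

$$\big|(\theta_j-\theta_i)-(\theta_j'-\theta_i')\big|\le\gamma\,s(i,j).$$

Finally, define $h(i,y)=\mathbb P\big((i,J)\text{ is learned},\ \Delta_i'>y\big)$.

**Lemma 4.** *We have $\mathbb P(G^c)\le e^{-L}$ and*

$$\sum_{\lambda\in\Lambda}\sum_i\alpha_i\,\frac{h(i,\lambda)}{p(i,\lambda)+\delta}\le\gamma.\tag{10}$$

*In particular, $\sum_i\alpha_ih(i,0)\le2\gamma$.*

*Proof.* The increments of the posterior mean of $\theta_j-\theta_i$ are conditionally centered Gaussians, and their conditional variances sum to $V_{ij}$. Hence, for every real $z$,

$$\mathbb E\exp\big(z(M_j-M_i)-z^2V_{ij}/2\big)=1.$$

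The same identity holds for $M'$. Chernoff's bound gives

$$\mathbb P\big(M_j-M_i>\gamma s(i,j)/2,\ (i,j)\text{ unlearned}\big)\le e^{-\gamma^2/(8\xi)}=e^{-4L},$$

and likewise for $M'$. If $s(i,j)=0$, both differences vanish almost surely. A union bound over ordered pairs gives $\mathbb P(G^c)\le2k^2e^{-4L}\le e^{-L}$.

By Lemma 3,

$$\mathbf 1\{(i,j)\text{ is learned}\}\le\frac\kappa\xi\sum_{l=1}^n\rho(i,j,x_l).$$

Since $\theta'$ is independent of $x_1,\dots,x_n$, the left side of (10) is at most $(\kappa/\xi)\,\mathbb E\sum_lv(x_l)$. By the definition of $T_n$, this is at most $1/(32\xi L^{10})=\gamma$. The last claim follows from $p(i,0)+\delta\le2$. ∎

### D.2 Resampling Preserves the Improvement

**Lemma 5.** *For every arm $i$ and every $y\ge0$,*

$$\mathbb P(\Delta_i>y\ge\Delta_i')=\mathbb P(\Delta_i'>y\ge\Delta_i)\le h(i,y)+3\gamma\sqrt L\,p(i,y)+2e^{-L}.$$

*Proof.* The equality holds because $\Delta_i$ and $\Delta'_i$ have the same law. Define

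$$W=\max\Big\{\frac{\theta'_j-\theta'_i-y}{s(i,j)}:\ (i,j)\text{ unlearned},\ s(i,j)>0\Big\}.$$

Suppose that $\Delta_i'>y\ge\Delta_i$, that $G$ holds, and that $(i,J)$ is unlearned. Every unlearned pair $(i,j)$ then satisfies $\theta'_j-\theta'_i\le y+\gamma s(i,j)$. Since $\theta'_J-\theta'_i>y$, it follows that $s(i,J)>0$ and $0<W\le\gamma$.

Given $\mathcal H$, the index set defining $W$ is fixed, and $\theta'$ has the prior law. Moreover, $W>0$ implies $\Delta'_i>y$. Applying (7) with $2\sqrt L$ in place of $K$ gives

$$\mathbb P(0<W\le\gamma\mid\mathcal H)\le3\gamma\sqrt L\,p(i,y)+e^{-L}.$$

Add $h(i,y)$ and $\mathbb P(G^c)$. ∎

### D.3 A Typical Leader Is Already Good

**Lemma 6.** *With $y_*=16K^2\epsilon$, we have $\sum_i\alpha_i\,p(i,y_*)\le1/32$.*

*Proof.* Let $\theta''$ be a further copy of $\theta$, independent of everything else, and let $U$ be its best arm. Then $U$, $J$ and $\mathcal H$ are independent, and both $U$ and $J$ have law $\alpha$.

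*Step 1: the size of the improvement.* Since $\theta''_J\le\theta''_U$,

$$\Delta'_U\le(\theta'_J-\theta'_U)-(\theta''_J-\theta''_U).$$

With a fixed pair $(i,j)$ in place of $(U,J)$, the right side has law $N(0,2s(i,j)^2)$. A union bound over pairs gives

$$\mathbb P\big(\Delta'_U>Ks(U,J)\big)\le k^2e^{-K^2/4}=\eta.\tag{11}$$

Outside this event, $\Delta'_U\le2K$.

*Step 2: the arm $J$ is nearly best for $\theta$.* Put $\zeta=1/(32K^2)$. Consider the levels $\delta(1+\zeta)^l$ for $l=0,1,\dots$, up to the first one that is at least $2K$. There are at most $CL^2$ levels.

Suppose $\Delta'_U\le2K$ and $\Delta_U>(1+\zeta)\Delta'_U+\delta$. Then the smallest level $y\ge\Delta'_U$ satisfies $\Delta_U>y\ge\Delta'_U$. By Lemmas 4 and 5, and because $h(i,y)\le h(i,0)$, the probability that this occurs at some level is at most

$$CL^2\big(2\gamma+3\gamma\sqrt L+2e^{-L}\big).$$

A learned pair has $s(i,j)>0$, so its values under $\theta'$ are almost surely distinct. Therefore

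$$\mathbb P\big((U,J)\text{ is learned}\big)=\sum_i\alpha_ih(i,0)\le2\gamma.$$

For large $L$, these two probabilities and $\mathbb P(G^c)$ sum to at most $\eta$. Together with (11), this shows that with probability at least $1-2\eta$, the pair $(U,J)$ is unlearned and

$$\begin{aligned}\Delta_J=\Delta_U-(\theta_J-\theta_U)&\le(1+\zeta)\Delta'_U+\delta-\big(\Delta'_U-\gamma s(U,J)\big)\\&\le(\zeta K+\gamma)\,s(U,J)+\epsilon\ \le\ w_J.\end{aligned}\tag{12}$$

Here $w_j=s(U,j)/(16K)+\epsilon$, and we used $\gamma\le1/(32K)$, which holds for large $L$.

*Step 3: nearly best arms are close to the recommendation.* Condition on $(\mathcal H,U)$, and define

$$W=\max\Big\{\frac{\theta_j-\theta_a+w_j}{s_+(a,j)}:\ s_+(a,j)>2Kw_j\Big\}.$$

This is a maximum of conditionally Gaussian variables with unit variance. If $W>1/K$, then $\theta_j-\theta_a>w_j\ge\epsilon$ for some $j$, so $\Delta_a>\epsilon$. By (8) and (9),

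$$\mathbb P(W\ge0)\le5\cdot2\eta+\eta=11\eta.$$

Inequality (12) implies $\theta_J-\theta_a+w_J\ge0$. If also $W<0$, then $J$ cannot belong to the index set defining $W$. So with probability at least $1-13\eta$,

$$(U,J)\text{ is unlearned}\quad\text{and}\quad s_+(a,J)\le\tfrac18s(U,J)+2K\epsilon.\tag{13}$$

*Step 4: symmetry.* The event (13) depends only on $(\mathcal H,U,J)$. The law of this triple is unchanged when $U$ and $J$ are exchanged. With probability at least $1-26\eta$, both (13) and its exchanged version hold. The triangle inequality then gives

$$\tfrac12s(U,J)\le s_+(U,J)\le s_+(a,U)+s_+(a,J)\le\tfrac14s(U,J)+4K\epsilon,$$

so $s(U,J)\le16K\epsilon$. Using (11) once more,

$$\sum_i\alpha_i\,p(i,y_*)=\mathbb P(\Delta'_U>16K^2\epsilon)\le27\eta<\tfrac1{32}.\qquad∎$$

### D.4 Proof of Part 1

Lemma 6 gives a constant error probability. We now use the margins to reduce it to the order of $q+\delta$. Note that $4(y_*+\epsilon)\le68K^2\epsilon\le B\epsilon$.

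If $2(y_*+\epsilon)$ exceeds every margin, then $B\epsilon>k/(2\delta)$. Lemma 1 and Markov's inequality then give $e(B\epsilon)\le2\delta$. Otherwise choose $\lambda\in\Lambda$ with

$$2(y_*+\epsilon)\le\lambda\le4(y_*+\epsilon).$$

By Lemma 6, (10) and Markov's inequality, each of the conditions

$$p(i,y_*)\le\tfrac18,\qquad h(i,\lambda)\le4\gamma\,\big(p(i,\lambda)+\delta\big)$$

fails on a set of arms of $\alpha$-mass at most $1/4$. Fix an arm $i$ satisfying both, and write $p=p(i,\lambda)$. For large $L$, Lemma 5 gives

$$\mathbb P(\Delta'_i>\lambda\ge\Delta_i)\le\tfrac15p+\tfrac32\delta.\tag{14}$$

Let

$$E=S\cap\big\{\mathbb P(\Delta_i>y_*\mid\mathcal H)<\tfrac12\big\}.$$

Then $\mathbb P(E)\ge3/4-\eta$. Given $\mathcal H$, the variable $X=\theta_a-\theta_i$ is Gaussian, and $X\le\Delta_i$. On $E$ its conditional mean is therefore at most $y_*$. By symmetry about that mean, on $E$,

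$$\mathbb P(X>2y_*+\epsilon\mid\mathcal H)\le\mathbb P(X<-\epsilon\mid\mathcal H)\le\mathbb P(\Delta_a>\epsilon\mid\mathcal H).$$

Since $\Delta_i=\Delta_a+X$ and $\lambda\ge2y_*+2\epsilon$, it follows from (9) that

$$\mathbb P(E,\ \Delta_i>\lambda)\le2\,\mathbb P(E,\ \Delta_a>\epsilon)\le2q.$$

On the other hand, $\Delta'_i$ is independent of $E$. Combining this with (14),

$$\big(\tfrac34-\eta\big)p\le\mathbb P(E,\ \Delta_i'>\lambda)\le2q+\tfrac15p+\tfrac32\delta.$$

Thus $e(B\epsilon)\le p\le4q+3\delta$, which proves part 1. ∎

### D.5 The Total Score Is Small

We now restore the time index.

**Lemma 7.** *Under any sampling rule, for $t_0\ge0$ and $1\le m\le N$,*

$$\mathbb E_{t_0}\sum_{t=t_0}^{t_0+m-1}v_t(I_t)\le CL^4.$$

*Proof.* By conditioning, we may take $t_0=0$. For every pair,

$$s_{t+1}(i,j)^2=s_t(i,j)^2\big(1-\rho_t(i,j,I_t)\big).$$

Lemma 3 and the inequality $x\le-\log(1-x)$ therefore give, on every sample path,

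$$\sum_{t<m}\rho_t(i,j,I_t)\le\log(1+m/\sigma^2)\le L.$$

This also holds if $s_0(i,j)=0$, since every term then vanishes.

Put $g_t(i,\lambda)=\alpha_{t,i}/(p_t(i,\lambda)+\delta)$. Given the history, $I_t$ is independent of $\theta$. The tower property yields

$$\begin{aligned}\mathbb E\sum_{t<m}v_t(I_t)&=\sum_{\lambda,i}\mathbb E\Big[\mathbf 1\{\Delta_i>\lambda\}\sum_{t<m}g_t(i,\lambda)\,\rho_t(i,I^*,I_t)\Big]\\&\le L\sum_{\lambda,i}\mathbb E\Big[\mathbf 1\{\Delta_i>\lambda\}\max_{t<m}g_t(i,\lambda)\Big].\end{aligned}\tag{15}$$

Fix $i$ and $\lambda$, and let $\ell=\lceil\log_2(k/\delta)\rceil$. If $\alpha_{t,i}\le2^{-\ell}$, then $g_t\le1/k$. Otherwise there are integers $1\le u\le\ell$ and $0\le w\le\ell$ such that

$$2^{-u}<\alpha_{t,i}\le2^{1-u},\qquad2^{-w}<p_t(i,\lambda)+\delta\le2^{1-w}.$$

In that case $g_t\le2^{1-u+w}$. Let $T_{uw}$ be the first time these inequalities hold. Conditioning at $T_{uw}$, and then applying the maximal inequality to the nonnegative martingale $\alpha_{t,i}$, gives

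$$\mathbb P(T_{uw}<m,\ \Delta_i>\lambda)\le2^{1-w}\,\mathbb P(T_{uw}<m)\le2^{1-w+u}\alpha_{0,i}.$$

Summing over $u$ and $w$,

$$\mathbb E\Big[\mathbf 1\{\Delta_i>\lambda\}\max_{t<m}g_t(i,\lambda)\Big]\le\frac1k+4\ell(\ell+1)\,\alpha_{0,i}.$$

Insert this in (15), and use $\sum_i\alpha_{0,i}=1$ and $\ell,|\Lambda|\le CL$. ∎

### D.6 Proof of Part 2

Consider any block of at most $N$ steps of MTT. By Lemma 7 and (2), the expected sum of $\max_xv_t(x)$ over the block, given the past, is at most $C_1L^4$ for an absolute constant $C_1$.

Take blocks of length $\lceil64C_1\kappa nL^{14}\rceil$. If the maximal score exceeds $1/(32\kappa nL^{10})$ throughout a block, its sum over the block exceeds $2C_1L^4$. By Markov's inequality, this has conditional probability at most $1/2$.

For $C_0$ large enough, the first $m_n$ steps contain $\lceil2L\rceil$ complete blocks. Hence $\mathbb P(T_n\ge m_n)\le2^{-2L}\le e^{-L}$. ∎

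## E The Counterexample and Computation

**Proof of Proposition 1.** Let $\theta=(sZ,-sZ,Z-M)$, where $Z\sim N(0,1)$ and $M$ is a large constant. Couple the rule with the same rule restricted to arms 1 and 2. The restricted run does not depend on $M$.

Along that run the posterior variance of $Z$ is positive. So the EI values of arms 1 and 2, and their expected improvements over each other, are positive. As $M\to\infty$, the corresponding values for arm 3 tend to zero and its posterior mean tends to $-\infty$. The two runs, including their recommendations, therefore coincide with probability tending to one.

Since $Ns^2=1$, the final posterior mean of $Z$ in the restricted run is $(Z+Z')/2$, where $Z'$ is an independent standard Gaussian. Given $Z$, it has the wrong sign with probability $\Phi(-|Z|)$, where $\Phi$ is the standard normal distribution function. The regret is then at least $2s|Z|$. It thus exceeds $s$ with probability at least

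$$2\int_{1/2}^\infty\Phi(-z)\,d\Phi(z)=\Phi(-1/2)^2>0.095.$$

This proves the first claim for large $M$.

The competitor measures arm 3 exactly $n$ times, estimates $Z$ by the sample mean plus $M$, and chooses arm 1 or 2 by the sign of the estimate. For large $M$, arm 3 is best with probability at most $1/N$. Otherwise, regret above $\epsilon$ requires an estimation error of size at least $\epsilon/(2s)$ in the direction opposite to $Z$. This has probability at most $e^{-n\epsilon^2/(8s^2)}$. ∎

**Computing the score.** We count real arithmetic, evaluations of $\Phi$, and one-dimensional truncated Gaussian draws at unit cost. Estimate $\alpha_{t,i}$ by posterior sampling. For the other terms in (1), use the following union estimator from [13].

Fix $i$ and $\lambda$, and put $p=p_t(i,\lambda)$ and

$$P=\sum_j\mathbb P_t(\theta_j-\theta_i>\lambda)\in[p,kp].$$

If $P=0$, the term vanishes. Otherwise choose $j$ with probability proportional to its summand, and draw $\theta$ from the posterior conditioned on $\theta_j-\theta_i>\lambda$. The weight

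$$\frac P{\#\{l:\theta_l-\theta_i>\lambda\}}$$

is unbiased for $p$. Its product with $\rho_t(i,I^*,x)$, where $I^*$ is the best arm of the draw, is unbiased for the numerator in (1). Both lie in $[0,kp]$.

Let $\omega=1/(11k|\Lambda|N)$. By Hoeffding's inequality, polynomially many draws suffice for the following to hold with probability at least $1-\omega$: all these averages are within $\omega p$ of their means, and all estimates of $\alpha_{t,i}$ are within $\omega$.

The ratios in (1) and their estimates lie in $[0,1]$. On this event each ratio has error at most $4\omega$, so each score has error at most $5k|\Lambda|\omega$. Since scores lie in $[0,|\Lambda|]$, maximizing the estimated score loses at most $10k|\Lambda|\omega+|\Lambda|\omega\le1/N$ in expectation. This is (2).
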